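# Learning Deep Sigmoid Networks in Polynomial Time at the Optimal Statistical Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples an efficient algorithm needs to learn a neural network with bounded weights and sigmoid or tanh activations. For constant depth and weight norm, $O(1/\epsilon^2)$ examples give excess error $\epsilon$ if time is unlimited, but the known fast methods use far more. We show that this gap can be closed. Let $\Lambda=(CW)^D$, where $D$ is the depth, $W$ is the weight norm and $C$ is a universal constant. Our algorithm agnostically learns networks of any width from $O(\Lambda^2/\epsilon^2)$ examples in time $\mathrm{poly}(n)\,(1/\epsilon)^{O(\Lambda^2)}$, under every distribution on the unit ball of $\mathbb R^n$. It also has regret $O(\Lambda\sqrt T)$ on adversarial sequences. In contrast, learners that output a kernel expansion need $(1/\epsilon)^{\Omega(W^D)}$ examples.

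We further determine how much time additional data can save. For $1\le s\le\Lambda$, a sample of size $\Lambda^2(1/\epsilon)^{O(s)}$ lowers the exponent of the running time to $O(\Lambda^2/s)$. For each fixed depth, this tradeoff is optimal among statistical query algorithms up to constant factors in the exponents.

## 1 Introduction

The statistical side of learning norm-bounded neural networks is well understood. If the depth and the norm of each unit's weights are constants, empirical risk minimization reaches excess error $\epsilon$ from $O(1/\epsilon^2)$ examples, whatever the width and the distribution [BM02, GRS18]. Known implementations of this approach take time exponential in $1/\epsilon$ [ZLWJ17].

Faster algorithms replace the network by a function of bounded norm in a reproducing kernel Hilbert space [SSS11, ZLJ16, GKKT17]. They pay for their speed in data, because the sample size grows with that norm. Already for one sigmoid with weight norm $W$, the exponent of $1/\epsilon$ in the sample size grows linearly with $W$. Shalev-Shwartz, Shamir and Tromer [SST12] point to this pair of approaches as a case in which more data appears to buy time. Bach [Bac17] asks, for one hidden layer of ReLU-type units, whether a tractable relaxation can keep the generalization bounds of the original class. The online setting has a similar gap: regret $\tilde O(\sqrt T)$ is known to be attainable for norm-bounded networks, but the proof is nonconstructive [RST15].

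Must a polynomial-time learner give up the optimal statistical rate? We prove that for sigmoid networks of any constant depth and norm, it need not.

### 1.1 Our Contributions

Consider networks on the unit ball with $D$ hidden layers of any width and arbitrary biases. First-layer weight vectors have $2$-norm at most $W$, later hidden units have $1$-norm at most $W$, and the output weights have $1$-norm at most $1$. Write $\Lambda=(CW)^D$.

**Theorem 1 (Informal).** *These networks are agnostically learnable from $O(\Lambda^2/\epsilon^2)$ examples in time $\mathrm{poly}(n)\,\epsilon^{-O(\Lambda^2)}$, for every convex Lipschitz loss. Online, regret $O(\Lambda\sqrt T)$ is attainable in time $\mathrm{poly}(n)\,T^{O(\Lambda^2)}$.*

Even with unlimited time, $\Omega(W^{2D}/\epsilon^2)$ examples are necessary for $W\ge2$ (Section 7.3). Kernel expansions need $\epsilon^{-\Omega(W^D)}$ examples for every choice of kernel (Theorem 18), so a better kernel embedding could not yield Theorem 1.

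**Theorem 2 (Informal).**

1. *For $1\le s\le\Lambda$, the networks are learnable from $\Lambda^2\epsilon^{-O(s)}$ examples, or from statistical queries of tolerance $\epsilon^{O(s)}$, in time $\mathrm{poly}(n)\,\epsilon^{-O(\Lambda^2/s)}$.*
2. *For $1\le s\le W^D/110$, every statistical query learner with tolerance $\epsilon^s$ makes $\epsilon^{-\Omega(W^{2D}/s)}$ queries.*

At fixed depth, then, the data exponent and the time exponent have product $\Theta(W^{2D})$ in the statistical query model.

Our proof writes every network *exactly* as a constant multiple of the expected value of a random read-once formula with symmetric gates. The formula takes values in $[-1,1]$, and its size has an exponential tail. Its leaves read random coordinates of an encoding of the input, and these coordinates can be drawn without knowing the network. Formulas of size $O(\log(1/\epsilon))$ therefore suffice, and there are only polynomially many of them. The running time depends on the *largest* size that we keep. The sample complexity depends only on the *expected* size, which is a constant.

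### 1.2 Related Work

The closest technique is the approximate description length of Daniely and Granot [DG19, DG24]. They bound sample complexity by building unbiased estimators of a network that have short descriptions, and they do not give an efficient learner. To search over descriptions in polynomial time, we need bounded estimators whose description lengths have exponential tails and do not depend on the dimension or the width.

Simulating an analytic function of a coin's bias with an exponentially tailed number of tosses is a theme of work on Bernoulli factories [NP05]. Our number of tosses must be independent of their outcomes, so we use a variant of the Poisson estimator [BPRF06]. Our input encoding comes from a three-way Kashin splitting, a known route to Grothendieck's inequality [Pis12]. Drawing features before seeing the target follows [RR08].

The lower bounds use correlation with parity, as in [KKMS08], together with the hypercontractive argument of Feldman, Perkins and Vempala [FPV15] and a standard dimension argument (see [KMS20]).

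### 1.3 Prior Work on Learning Neural Networks

Fix $W$ and $D$. Kernel methods agnostically learn one sigmoid [SSS11], or one hidden layer of sigmoids [GKKT17], in polynomial time. For $D$ layers, the bound of [GKKT17] on both samples and time is $\exp(O(\log^D(1/\epsilon)))$. Goel and Klivans [GK19] handle two nonlinear layers in polynomial time when the network is the conditional mean of the label. Zhang, Lee and Jordan [ZLJ16] obtain sample size $O(1/\epsilon^2)$ for entire activations such as the error function. Their constant is a tower of exponentials in $D$, and their analysis excludes sigmoid and tanh, which have poles. Recent norm-based generalization bounds [VSS22, MS23, DG24] do not address computation. We know of no earlier polynomial-time agnostic learner for deep sigmoid networks whose sample exponent is independent of $W$ and $D$.

## 2 Preliminaries

**Notation.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb B$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We assume $W\ge1$ and $0<\epsilon\le1/e$. We ignore rounding of real numbers and treat linear programming as a polynomial-time step.

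### 2.1 Model and Regret Bounds

A *loss* $\ell(u,y)$ is convex and $1$-Lipschitz in $u\in[-1,1]$. For labels in $[-1,1]$, examples are the absolute loss $|u-y|$ and the square loss $(u-y)^2/4$. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, the extension
$$\bar\ell(u,y)=\ell(\mathrm{clip}\,u,y)+|u-\mathrm{clip}\,u|$$
is convex and $1$-Lipschitz on $\mathbb R$.

An algorithm *agnostically learns* a class $\mathcal C$ if, for every distribution of $(x,y)$, it outputs with probability $1-\delta$ a function $h$ satisfying
$$\mathbb E\,\ell(h(x),y)\le\inf_{f\in\mathcal C}\mathbb E\,\ell(f(x),y)+\epsilon.$$
The function $h$ need not lie in $\mathcal C$. A *statistical query* (SQ) learner with tolerance $\tau$ sees no examples [Kea98]. It submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $\tau$.

We use the standard guarantee for exponential weights.

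**Theorem 3 (see [CL06]).** *Let $Q_1$ be a distribution on a finite set, let $c_1,\dots,c_T$ map that set to $[-1,1]$, and let $Q_{t+1}\propto Q_te^{-\eta c_t}$. For every distribution $Q$,*
$$\sum_{t=1}^T\big(\mathbb E_{Q_t}c_t-\mathbb E_Qc_t\big)\le\frac{\mathrm{KL}(Q\|Q_1)}{\eta}+\frac{\eta T}{2}.$$

### 2.2 The Class of Networks

An activation $\sigma:\mathbb R\to[-1,1]$ is *admissible* if it extends holomorphically to a neighborhood of the strip $|\mathrm{Im}\,z|\le1$ and satisfies $|\sigma|\le2$ on the strip. On this strip $|\tanh z|\le\tan1<2$, so tanh and the sigmoid $(1+\tanh(z/2))/2$ are admissible. Real translates of admissible activations are admissible, which accounts for biases.

**Definition 4 (Networks).** Let $\mathcal N_0=\{x\mapsto w\cdot x:w\in\mathbb B\}$. For $l\ge1$, let $\mathcal N_l$ consist of the finite sums $\sum_jc_j\sigma^{(j)}(Wg_j)$ in which $\sum_j|c_j|\le1$, each $g_j\in\mathcal N_{l-1}$, and each $\sigma^{(j)}$ is admissible.

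All these functions are bounded by $1$. The learner does not need to know the activations.

### 2.3 Encoding the Ball in a Cube

Put $M=3n$. On $\mathbb R^M$ we use the normalized inner product $\langle u,v\rangle=\frac1M\sum_ku_kv_k$, its norm $|v|_2$, and $|v|_1=\frac1M\sum_k|v_k|$.

**Theorem 5 (Kashin; see [Pis89, Chapter 6]).** *There is a universal $\kappa$ such that, with probability at least $1-2^{-n}$, every $v$ in a uniformly random $2n$-dimensional subspace of $\mathbb R^{3n}$ satisfies $|v|_2\le\kappa|v|_1$.*

**Lemma 6.** *With probability at least $1-2^{1-n}$, a random construction gives maps $a,v:\mathbb B\to[-1,1]^M$ such that $w\cdot x=\kappa^2\langle v(w),a(x)\rangle$ for all $w,x\in\mathbb B$. The map $a$ is computable in polynomial time.*

*Proof.* Split $\mathbb R^M$ uniformly at random into orthogonal $n$-dimensional subspaces $E_0,E_1,E_2$. Let $U:\mathbb R^n\to E_0$ be a linear isometry. Suppose that the conclusion of Theorem 5 holds for both $E_0\oplus E_1$ and $E_0\oplus E_2$.

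On $E_0\oplus E_2$, the functional $u\mapsto\langle Ux,u\rangle/\kappa$ is bounded by $|u|_1$. By Hahn–Banach it is represented by a vector $a(x)\in[-1,1]^M$, and then $a(x)\in Ux/\kappa+E_1$. Finding such a vector is a linear program. In the same way there is a vector $v(w)\in Uw/\kappa+E_2$ in the cube. Orthogonality gives the identity. ∎

By padding the input with zeros, we make the failure probability at most $\delta/3$. From now on we fix such maps.

## 3 Problem Overview

We relax $\mathcal N_D$ to a set of averages of simple functions.

A *formula* is a rooted ordered tree. Each leaf holds a constant $\pm1$ or a literal, and the $j$th literal from the left is $\pm z_j$. A node with $k\ge1$ children holds a symmetric function $\{\pm1\}^k\to\{\pm1\}$. The *size* $|P|$ of a formula $P$ is its number of nodes.

We evaluate a formula on inputs in $[-1,1]$ by using the multilinear extension of each gate. Since no variable repeats, $P$ is a multilinear polynomial bounded by $1$ on the cube. Its partial derivatives are therefore also bounded by $1$. Evaluation takes time $O(|P|^2)$: at each gate, compute the distribution of the number of inputs equal to $+1$.

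There are at most $32^k$ formulas of size $k$. Indeed, there are at most $4^k$ trees, and a node with $c$ children has at most $2^{c+2}$ labels, which gives at most $8^k$ labelings.

**Definition 7 (Atoms and norm).** An *atom* of size $|P|$ is a function
$$\psi(x)=P\big(\langle v_1,a(x)\rangle,\langle v_2,a(x)\rangle,\dots\big),\qquad v_j\in[-1,1]^M.$$
For $0<\beta\le1$ and $f:\mathbb B\to\mathbb C$, let
$$\|f\|_\beta=\inf\Big\{\sum_j|c_j|e^{\beta|\psi_j|}:\ f=\sum_jc_j\psi_j\Big\},$$
where the infimum is over countable sums of atoms with complex coefficients.

This quantity is nondecreasing in $\beta$, countably subadditive, and not increased by taking real parts. The negative of an atom is an atom of the same size. A gate applied to atoms $\psi_1,\dots,\psi_k$ gives an atom of size $1+\sum_j|\psi_j|$. Multiplication is a symmetric gate, so
$$\|1\|_\beta\le e,\qquad\|fg\|_\beta\le e\,\|f\|_\beta\|g\|_\beta.\tag{1}$$

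**Lemma 8.** *If $f$ is real and $\|f\|_\beta<B$, then $f=B\,\mathbb E\psi$ for a random atom $\psi$ with $\mathbb Ee^{\beta|\psi|}\le e^2$.*

*Proof.* Take a representation of weight less than $B$. By taking real parts and negating atoms, make all $c_j\ge0$. Choose $\psi_j$ with probability $c_j/B$. With the remaining probability choose a uniformly random constant $\pm1$. Then $\mathbb Ee^{\beta|\psi|}\le1+e\le e^2$. ∎

Section 6 shows that functions with $\|f\|_\beta<B$ are learnable from $O(B^2/(\beta\epsilon^2))$ examples in time $\mathrm{poly}(n)(B/\epsilon)^{O(1/\beta)}$. Our main task is thus to bound this norm for networks. The product rule (1) alone loses a constant factor per multiplication. We need a way to apply an activation that loses only a factor close to $1$ per copy of its input.

## 4 Writing a Network as an Average of Formulas

### 4.1 Splitting the Activation

We begin with a classical decomposition into frequency bands.

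**Lemma 9.** *An admissible $\sigma$ equals $\sum_{j\in\mathbb Z}\sigma_j$ on $\mathbb R$, where each $\sigma_j$ is entire and*
$$|\sigma_j(z)|\le2e^{1-|j|}\,e^{(|j|+1)|\mathrm{Im}\,z|}.$$
*Consequently, for each $t\ge1$ there is an entire $S_t$ with $|S_t(z)|\le12e^{6t|\mathrm{Im}\,z|}$ and $|\sigma-S_t|\le e^{-t}/2$ on $\mathbb R$.*

*Proof.* Let
$$\Phi(r)=\frac{1-\cos r}{\pi r^2}=\frac1{2\pi}\Big(\int_{-1/2}^{1/2}e^{i\xi r}\,d\xi\Big)^2.$$
By Plancherel, $\int_{\mathbb R}|\Phi(r+ib)|\,dr\le e^{|b|}$. Define the entire function
$$\sigma_j(z)=\int_{\mathbb R}\sigma(r)\,e^{ij(z-r)}\,\Phi(z-r)\,dr.$$
Since $\Phi$ decays quadratically in horizontal strips, we may shift the contour to $\mathrm{Im}\,r=-\mathrm{sign}(j)$. There $|\sigma|\le2$, the exponential has modulus at most $e^{-|j|+|j||\mathrm{Im}\,z|}$, and $|\Phi(z-r)|$ has integral at most $e^{1+|\mathrm{Im}\,z|}$. This proves the bound.

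For real $u$, consider the continuous periodic function $p(r)=\sum_{k\in\mathbb Z}\sigma(u-r-2\pi k)\Phi(r+2\pi k)$. The numbers $\int_0^{2\pi}p(r)e^{ijr}dr=\sigma_j(u)$ are absolutely summable, so their sum is $2\pi p(0)$. This equals $\sigma(u)$, because $\Phi(0)=1/(2\pi)$ and $\Phi$ vanishes at the other multiples of $2\pi$.

Finally, take $S_t=\sum_{|j|\le J}\sigma_j$ with $J=\lceil t\rceil+3$. We have $J+1\le6t$ and $\sum_j2e^{1-|j|}<12$. On $\mathbb R$, the omitted terms total at most $7e^{-J}\le e^{-t}/2$. ∎

### 4.2 Simulating One Frequency Band

The next lemma is the main step of the proof.

**Lemma 10.** *Let $0<\beta\le\alpha\le1$, and let $u$ be real with $\|u\|_\alpha<V$. If $G$ is entire and $|G(z)|\le e^{\omega|\mathrm{Im}\,z|}$ for some $\omega>0$, then*
$$\|G(u)\|_\beta\le50\exp\big(20\,\omega V\sqrt{\beta/\alpha}\big).$$

*Proof.* Put $\rho=\sqrt{\beta/\alpha}$, $h=\rho/\omega$ and $\lambda=V/h$. Define $H(p,q)$ by the Taylor expansion
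$$e^{y+z}\,G(h(y-z))=\sum_{p,q\ge0}H(p,q)\,\frac{y^pz^q}{p!\,q!}.\tag{2}$$

*Bounding the coefficients.* We have $|G(h(y-z))|\le e^{\rho|\mathrm{Im}\,y|+\rho|\mathrm{Im}\,z|}$. Cauchy's formula on the circles $|y|=p$ and $|z|=q$ gives $|H(p,q)|\le I_pI_q$, where $I_0=1$ and, for $p\ge1$,
$$I_p=\frac{p!}{p^p}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{p\cos\varphi+\rho p|\sin\varphi|}\,d\varphi.$$
Now $\rho|\sin\varphi|\le\rho^2+\frac14\sin^2\varphi\le\rho^2+\frac12(1-\cos\varphi)$. Using $1-\cos\varphi\ge2\varphi^2/\pi^2$ and $p!\le e\sqrt p\,(p/e)^p$, we get
$$I_p\le e\sqrt p\;e^{\rho^2p}\cdot\frac1{2\pi}\int_{\mathbb R}e^{-p\varphi^2/\pi^2}d\varphi\le3e^{\rho^2p}.$$
Hence
$$|H(p,q)|\le9e^{\rho^2(p+q)}.\tag{3}$$

*Turning the coefficients into gates.* Let $H_k$ be the symmetric function on $\{\pm1\}^k$ that equals $H(p,k-p)$ on strings with $p$ plus signs, extended multilinearly. Put $g=u/V$. Substituting $y=\lambda(1+g)/2$ and $z=\lambda(1-g)/2$ in (2) gives
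$$G(u)=\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\,H_k(g,\dots,g).\tag{4}$$

By Lemma 8, $g=\mathbb E\psi$ with $\mathbb Ee^{\alpha|\psi|}\le e^2$. Jensen's inequality gives $\mathbb Ee^{\beta|\psi|}\le e^{2\rho^2}$. For independent copies $\psi_1,\dots,\psi_k$ of $\psi$, multilinearity gives
$$H_k(g,\dots,g)=\mathbb E\,H_k(\psi_1,\dots,\psi_k).$$
By (3), the real and imaginary parts of $H_k$ are each $9e^{\rho^2k}$ times a convex combination of symmetric $\pm1$-valued functions. For $k=0$ these are constant leaves. Therefore
$$\|H_k(g,\dots,g)\|_\beta\le18e^{\rho^2k}\cdot e^\beta\cdot e^{2\rho^2k}\le50e^{3\rho^2k}.$$

Inserting this in (4) gives
$$\|G(u)\|_\beta\le50\exp\big(\lambda(e^{3\rho^2}-1)\big)\le50e^{20\lambda\rho^2},$$
since $\rho\le1$. Finally, $\lambda\rho^2=\omega V\rho$. ∎

### 4.3 Bounding the Norm of a Network

Fix the universal constant $K=\max(2000,3\kappa^2)$. Put $\Lambda_l=(40KW)^l$ and $\Lambda=\Lambda_D$.

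**Theorem 11 (Exact representation).** *Every $f\in\mathcal N_l$ satisfies $\|f\|_\beta<K$ for $\beta=\Lambda_l^{-2}$.*

*Proof.* For $l=0$, Lemma 6 writes $f$ as $\kappa^2$ times an atom of size $1$, so its norm is at most $e\kappa^2<K$.

For $l\ge1$, let $g\in\mathcal N_{l-1}$. We apply Lemma 10 with $u=Wg$, $V=KW$ and $\alpha=\Lambda_{l-1}^{-2}$, so that $20V\sqrt{\beta/\alpha}=1/2$. Summing over the pieces from Lemma 9,
$$\|\sigma(Wg)\|_\beta\le\sum_{j\in\mathbb Z}2e^{1-|j|}\cdot50e^{(|j|+1)/2}<1900.$$
The triangle inequality extends this bound to all of $\mathcal N_l$. ∎

## 5 Trading Weight for Formula Size

A larger $\beta$ means smaller formulas and a faster algorithm. For such $\beta$ we approximate the network and let the norm grow with the accuracy. Say that $f$ has *rate $A$ at $\beta$* if for every $t\ge1$ there is a real $f_t$ with
$$\|f-f_t\|_\infty\le e^{-t},\qquad\|f_t\|_\beta\le e^{At}.$$
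Linear combinations whose real coefficients have $1$-norm at most $1$ preserve this property.

**Lemma 12.** *If $\|g\|_\infty\le1$ and $g$ has rate $A\ge1$ at $\beta$, then $\sigma(Wg)$ has rate $500WA$ at $\beta$ for every admissible $\sigma$.*

*Proof.* Put $g_0=0$ and $u_k=g_k-g_{k-1}$ for integers $k\ge1$. Then $\|u_k\|_\infty\le4e^{-k}$ and $\|u_k\|_\beta\le2e^{Ak}$. At each point of $\mathbb B$, the series $\Gamma(z)=\sum_{k\ge1}u_kz^k$ converges for $|z|<e$, and $\Gamma(1)=g$. Fix $t\ge1$, write $S_t(z)=\sum_js_jz^j$, and expand
$$S_t(W\Gamma(z))=\sum_{k\ge0}E_kz^k.$$
We bound the functions $E_k$ in two norms.

On $|z|=2$ we have $|\Gamma(z)|\le12$. Cauchy's estimate therefore gives
$$\|E_k\|_\infty\le12e^{72Wt}\,2^{-k}.\tag{5}$$

Cauchy's estimate on $|z|=2W$ gives $|s_j|W^j\le12e^{12Wt}2^{-j}$. For $r=e^{-A}/9$ we have $\sum_ke\|u_k\|_\beta r^k\le1$. Expanding the powers of $\Gamma$ and using (1), we obtain
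$$\sum_k\|E_k\|_\beta\,r^k\le e|s_0|+\sum_{j\ge1}|s_j|W^j\le45e^{12Wt}.\tag{6}$$

Take $k_0=\lceil120Wt\rceil$ and the approximant $\mathrm{Re}\sum_{k\le k_0}E_k$. By (5) it is within $12e^{-11Wt}\le e^{-t}/2$ of $\mathrm{Re}\,S_t(Wg)$, and hence within $e^{-t}$ of $\sigma(Wg)$. By (6) its norm is at most $45e^{12Wt}(9e^A)^{k_0}\le e^{500WAt}$. ∎

**Theorem 13 (Approximate representation).** *Let $C_0=\max(10,\log K)$. For every $\beta\in(0,1]$, each $f\in\mathcal N_l$ has rate $C_0\max(1,\Lambda_l\sqrt\beta)$ at $\beta$.*

*Proof.* We use induction on $l$, with three cases.

1. If $\Lambda_l\sqrt\beta\le1$, take $f_t=f$ and use Theorem 11. This case includes $l=0$.
2. If $\Lambda_{l-1}\sqrt\beta\le1<\Lambda_l\sqrt\beta$, approximate each unit $\sigma(Wg)$ by $\mathrm{Re}\,S_t(Wg)$. Apply Lemma 10 to $S_t/12$ with $V=KW$ and $\alpha=\Lambda_{l-1}^{-2}$. The norm of the approximant is at most $600\exp(3t\Lambda_l\sqrt\beta)\le\exp(10t\Lambda_l\sqrt\beta)$.
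3. If $\Lambda_{l-1}\sqrt\beta>1$, apply Lemma 12 to each unit and use $500W\Lambda_{l-1}\le\Lambda_l$. ∎

## 6 Putting It All Together: From Formulas to Learning

Atoms still involve the unknown vectors $v_j$. We replace each such vector by one random coordinate and one unknown sign.

Fix $B\ge1$ and $\beta\in(0,1]$. Let $N=\lceil(2+\log(B/\epsilon))/\beta\rceil$, and let $\mathcal F$ be the set of formulas of size at most $N$, so that $|\mathcal F|\le64^N$. Draw tuples $I^1,\dots,I^R$ independently and uniformly from $[M]^N$. For $P\in\mathcal F$ write
$$P^r(x)=P\big(a(x)_{I^r_1},\dots,a(x)_{I^r_N}\big).$$

**Lemma 14.** *For a suitable $R=O\big((B/\epsilon)^2(NM\log(NB/\epsilon)+\log(1/\delta))\big)$, the following holds with probability $1-\delta/3$. For every real $f$ with $\|f\|_\beta<B$, there are distributions $Q^1,\dots,Q^R$ on $\mathcal F$ such that $\mathbb E_{Q^r}|P|\le2/\beta$ for each $r$, and*
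$$\Big\|f-\frac BR\sum_{r}\mathbb E_{P\sim Q^r}P^r\Big\|_\infty\le2\epsilon.$$

*Proof.* We first show that, with the stated probability, all $P\in\mathcal F$ and all $a,v_1,\dots,v_N\in[-1,1]^M$ satisfy
$$\Big|\frac1R\sum_rP\big((v_{j,I^r_j}\,a_{I^r_j})_j\big)-P\big((\langle v_j,a\rangle)_j\big)\Big|\le\frac\epsilon B.\tag{7}$$
For fixed $P,a,v_j$, multilinearity shows that the second term is the mean of each summand. By Hoeffding's inequality, the difference exceeds $\epsilon/(2B)$ with probability at most $2e^{-R\epsilon^2/(8B^2)}$. Rounding all coordinates to a grid of mesh $\epsilon/(8NB)$ changes each of the two terms by at most $\epsilon/(4B)$. A union bound over $\mathcal F$ and at most $(17NB/\epsilon)^{(N+1)M}$ grid points proves (7).

Now write $f=B\,\mathbb E\psi$ as in Lemma 8. Then $\mathbb E|\psi|\le2/\beta$ and $\Pr[|\psi|>N]\le e^{2-\beta N}\le\epsilon/B$. Replace each atom of size greater than $N$ by a uniformly random constant $\pm1$. This changes $B\,\mathbb E\psi$ by at most $\epsilon$ and does not increase the size.

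To sample from $Q^r$, draw the modified atom, with formula $P$ and vectors $v_j$. Then multiply the $j$th literal of $P$ by an independent sign of mean $v_{j,I^r_j}$. This preserves size. By multilinearity, averaging over the signs gives the $r$th summand in (7) with $a=a(x)$. So (7) adds an error of at most $\epsilon$. ∎

> **Algorithm 1: Exponential Weights over Random Formulas**
>
> **Input:** parameters $B,\beta,\epsilon,\delta$ and horizon $T$.
>
> Draw the encoding $a$ and the tuples $I^1,\dots,I^R$. Set $\eta=\sqrt{\beta/T}$. For each $r$, set $Q^r_1(P)\propto64^{-|P|}$ on $\mathcal F$. For $t=1,\dots,T$:
>
> 1. Let $h_t=\frac BR\sum_r\mathbb E_{P\sim Q^r_t}P^r$. Receive $x_t$ and predict $\mathrm{clip}\,h_t(x_t)$.
> 2. Receive $y_t$, and take a subgradient $\zeta_t$ of $\bar\ell(\cdot,y_t)$ at $h_t(x_t)$.
> 3. For each $r$, set $Q^r_{t+1}(P)\propto Q^r_t(P)\exp(-\eta\,\zeta_tP^r(x_t))$.
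>
> **Output:** $\hat h=\frac1T\sum_t\mathrm{clip}\,h_t$.

A round takes time $\mathrm{poly}(n)+O(R\,64^NN^2)$, which is $\mathrm{poly}(n,\log(1/\delta))\,(B/\epsilon)^{O(1/\beta)}$.

**Lemma 15.** *Suppose that the events of Lemmas 6 and 14 hold. Let $f:\mathbb B\to[-1,1]$ be within $\epsilon$ in supremum norm of a real $\tilde f$ with $\|\tilde f\|_\beta<B$. On every sequence of examples,*
$$\sum_t\ell(\mathrm{clip}\,h_t(x_t),y_t)-\sum_t\ell(f(x_t),y_t)\le9B\sqrt{T/\beta}+3\epsilon T.$$

*Proof.* Apply Lemma 14 to $\tilde f$, and let $h^*=\frac BR\sum_r\mathbb E_{Q^r}P^r$. Then $\|f-h^*\|_\infty\le3\epsilon$. The extension $\bar\ell$ is convex and $1$-Lipschitz, and it dominates the clipped loss. Hence the left side is at most $3\epsilon T$ plus
$$\sum_t\zeta_t\big(h_t(x_t)-h^*(x_t)\big)=\frac BR\sum_r\sum_t\big(\mathbb E_{Q^r_t}-\mathbb E_{Q^r}\big)\big[\zeta_tP^r(x_t)\big].$$
Since $\sum_P64^{-|P|}\le1$, we have $Q_1^r(P)\ge64^{-|P|}$. It follows that $\mathrm{KL}(Q^r\|Q_1^r)\le(2\log64)/\beta$. By Theorem 3, each inner sum is at most $(2\log64+\frac12)\sqrt{T/\beta}\le9\sqrt{T/\beta}$. ∎

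**Theorem 16 (Formal version of Theorems 1 and 2(1)).** *Let $\Lambda=(40KW)^D$. Each statement below holds for every loss with probability $1-\delta$. Running times omit a factor $\mathrm{poly}(n,\log(1/\delta))$.*

1. *For $T\ge2$, Algorithm 1 has regret $O(\Lambda\sqrt T)$ against $\mathcal N_D$ on all sequences simultaneously, in time $T^{O(\Lambda^2)}$.*
2. *It agnostically learns $\mathcal N_D$ from $O\big((\Lambda^2+\log(1/\delta))/\epsilon^2\big)$ examples in time $\epsilon^{-O(\Lambda^2)}$.*
3. *For $1\le s\le\Lambda$, it agnostically learns $\mathcal N_D$ from $\Lambda^2\epsilon^{-O(s)}+O(\log(1/\delta)/\epsilon^2)$ examples in time $\epsilon^{-O(\Lambda^2/s)}$. The same time suffices with statistical queries of tolerance $\epsilon^{O(s)}$.*

*Proof.* For parts 1 and 2, take $B=K$ and $\beta=\Lambda^{-2}$. By Theorem 11, Lemma 15 applies to every $f\in\mathcal N_D$. Setting $\epsilon=1/(3\sqrt T)$ proves part 1.

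For part 3, take $\beta=(s/\Lambda)^2$ and $B=2\epsilon^{-C_0s}$. Lemma 15 now applies by Theorem 13 with $t=\log(1/\epsilon)$. Here $N=O((\Lambda^2/s)\log(1/\epsilon))$. Since $s\le\Lambda\le\Lambda^2/s$, each of $64^N$, $B$ and $\Lambda$ is at most $\epsilon^{-O(\Lambda^2/s)}$.

For i.i.d. examples we use the usual online-to-batch argument. Fix $f\in\mathcal N_D$ whose risk is within $\epsilon$ of the infimum. The loss differences in Lemma 15 lie in $[-2,2]$. By the Hoeffding–Azuma inequality and convexity, with probability $1-\delta/3$ the excess risk of $\hat h$ is at most
$$\frac{9B}{\sqrt{\beta T}}+4\epsilon+\sqrt{\frac{8\log(3/\delta)}T}.$$
Taking $T=O((B^2/\beta+\log(1/\delta))/\epsilon^2)$ and rescaling $\epsilon$ by a constant gives both sample bounds.

For the SQ version, let $\zeta_t(x,y)$ be a subgradient of $\bar\ell(\cdot,y)$ at $h_t(x)$. In step 3, replace $\zeta_tP^r(x_t)$ by an estimate in $[-1,1]$ of $\mathbb E[\zeta_t(x,y)P^r(x)]$ with tolerance $\epsilon/B$. The proof of Lemma 15 then applies to expected losses, with an additional error of $2\epsilon T$. ∎

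## 7 Lower Bounds

Put $L=W^D$, and let $F$ be the $D$-fold composition of $t\mapsto\tanh(Wt)$. For $w\in\mathbb B$ and $|c|\le1$, the function $cF(w\cdot x)$ lies in $\mathcal N_D$.

### 7.1 A Family of Hard Distributions

Let $k$ be odd, and index $n=kd$ coordinates by $[k]\times[d]$. Draw independent uniform indices $i_j\in[d]$ and signs $b_j$, for $j\in[k]$. For a hidden $z\in\{\pm1\}^n$, set
$$x=\frac1{\sqrt k}\sum_{j=1}^kb_j\,\mathbf e_{(j,i_j)},\qquad y=y_z(x)=\prod_{j=1}^kb_jz_{j,i_j},$$
where the $\mathbf e_{(j,i)}$ are the standard basis vectors. The distribution of $x$ does not depend on $z$.

**Lemma 17.** *There is $\epsilon_0(W,D)>0$ such that, if $\epsilon\le\epsilon_0$ and $k\sqrt d\le(L/5)\log(1/\epsilon)$, then $\theta=\mathbb E[yF(z\cdot x/\sqrt n)]$ satisfies $\theta^2\ge6\epsilon$.*

*Proof.* Let $G_l$ be the $l$-fold composition of $\xi\mapsto\tan(W\xi)$. It maps the upper half-plane into itself, and $G_D(it)=iF(t)$ for $t>0$. The Herglotz representation [Don74] states that such a holomorphic map satisfies
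$$\mathrm{Im}\,G_D(u+it)=ct+\int_{\mathbb R}\frac{t}{(\xi-u)^2+t^2}\,d\mu(\xi)\qquad(t>0)$$
for some $c\ge0$ and some positive measure $\mu$. Since $F$ is bounded, $c=0$. Since $F$ is odd,
$$F(t)=\int\mathrm{Re}\frac1{t+i\xi}\,d\mu(\xi)\qquad(t\ne0).\tag{8}$$

By induction on $l\ge1$, the function $G_l$ increases from $0$ to $\infty$ on an interval $[0,\xi_l)$. There it has positive derivative and satisfies $G_l(\xi)\ge W^l\xi$. The endpoint is determined by $WG_{l-1}(\xi_l)=\pi/2$, where $G_0$ is the identity. So $G_D$ has a simple pole at $\xi_D\le\pi/(2L)$, and
$$\mu_0:=\mu(\{\xi_D\})=\lim_{t\downarrow0}t\,\mathrm{Im}\,G_D(\xi_D+it)>0.$$

Put $\gamma=1/(k\sqrt d)$. Absorbing $z$ into the signs gives $\theta=\mathbb E[b_1\cdots b_k\,F(\gamma\sum_jb_j)]$. The identity $\sum_{j=0}^k(-1)^j\binom kj\frac1{u+j}=k!/\prod_{j=0}^k(u+j)$ yields
$$\mathbb E\,\frac{b_1\cdots b_k}{\gamma\sum_jb_j+i\xi}=\frac{(-1)^{(k-1)/2}\,k!\,\gamma^k}{\prod_{j=1,3,\dots,k}(\gamma^2j^2+\xi^2)}.$$
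The sign does not depend on $\xi$. So there is no cancellation in (8), and we may keep only the mass at $\xi_D$. Using $\prod_{j\text{ odd}}(1+u^2/j^2)=\cosh(\pi u/2)$ and $k!/(k!!)^2\ge1/k$, we get
$$|\theta|\ge\frac{\mu_0}{k\gamma}\,e^{-\pi\xi_D/(2\gamma)}\ge\mu_0\exp\Big(-\frac{\pi^2k\sqrt d}{4L}\Big)\ge\mu_0\,\epsilon^{\pi^2/20}.$$
As $\pi^2/10<1$, this gives $\theta^2\ge6\epsilon$ for small $\epsilon$. ∎

Under the conditions of the lemma, suppose $h$ has excess risk at most $\epsilon$. For the square loss, comparison with $\theta F$ gives
$$\mathbb E(h-y)^2\le1-\theta^2+4\epsilon\le1-2\epsilon.\tag{9}$$
For the absolute loss, comparison with $\mathrm{sign}(\theta)F$ gives $\mathbb E|h-y|\le1-|\theta|+\epsilon\le1-\epsilon$. In both cases,
$$\mathbb E[y\,h(x)]\ge\epsilon.\tag{10}$$

### 7.2 Kernel Methods and Statistical Queries

In both theorems, $\epsilon$ is sufficiently small in terms of $W$ and $D$. The learner must succeed with probability at least $1/2$, and the hard instance has dimension at most $L^2\log(1/\epsilon)$.

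**Theorem 18.** *Fix any kernel $\mathsf k$ on $\mathbb B$. Suppose that a learner given $m$ examples outputs a function in the span of $\mathsf k(x_1,\cdot),\dots,\mathsf k(x_m,\cdot)$ and agnostically learns $\mathcal N_D$ under the square loss. Then $m\ge\epsilon^{1-L/11}$.*

*Proof.* Take $d=2$, and let $k$ be the largest odd integer allowed by Lemma 17. Choose $z$ uniformly subject to $z_{j,1}=1$ for all $j$. The resulting $2^k$ functions $y_z$ are orthonormal under the distribution of $x$.

Let $\Pi$ be the orthogonal projection onto the learner's span. It has rank at most $m$ and is independent of $z$, so $\mathbb E\|\Pi y_z\|_{L^2}^2\le m2^{-k}$. By (9), success requires $\|\Pi y_z\|_{L^2}^2\ge2\epsilon$. Hence $m\ge\epsilon2^k$. The claim follows because $k\ge L\log(1/\epsilon)/(5\sqrt2)-2$ and $(\log2)/(5\sqrt2)>1/11$. ∎

**Theorem 19 (Formal version of Theorem 2(2)).** *Let $1\le s\le L/110$. An SQ algorithm with tolerance $\epsilon^s$ that agnostically learns $\mathcal N_D$ under the absolute or square loss makes $\epsilon^{-\Omega(L^2/s)}$ queries.*

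*Proof.* Let $k$ be the least odd integer with $k\ge s\log(1/\epsilon)$, and let $d=\lfloor(L/(10s))^2\rfloor\ge121$. For small $\epsilon$ we have $k\le2s\log(1/\epsilon)$, so Lemma 17 applies. Also $e^{-k}\le\epsilon^s\le\epsilon$.

Call the distribution with the same $x$ and an independent uniform label the *null* distribution. For a query $\phi$, let $\Delta(z)$ be its expectation under $z$ minus its null expectation. Write $\phi(x,y)=\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Then
$$\Delta(z)=d^{-k}\sum_{i_1,\dots,i_k}\mathbb E_b[\phi_1(x)\,b_1\cdots b_k]\prod_jz_{j,i_j}.$$
For uniform $z$, this is a multilinear polynomial of degree $k$ with $\|\Delta\|_{L^2}\le d^{-k/2}$. Hypercontractivity [O'D14] gives $\|\Delta\|_{L^p}\le p^{k/2}\|\Delta\|_{L^2}$ for $p\ge2$. With $p=d/e^4$, Markov's inequality yields
$$\Pr_z\big[|\Delta(z)|\ge e^{-k}\big]\le e^{-kd/e^4}.$$

Suppose the learner makes at most $q$ queries. Fix its coins and answer every query by its null expectation. This fixes the queries and the output $h$, which we may clip to $[-1,1]$. Count $y\,h(x)$ as one more query.

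For all but a $(q+1)e^{-kd/e^4}$ fraction of the vectors $z$, every answer is valid and $\mathbb E[y\,h(x)]<\epsilon$. By (10) the learner fails on these $z$. Averaging over its coins gives $q+1\ge\frac12e^{kd/e^4}$. Finally, $kd\ge L^2\log(1/\epsilon)/(101s)$. ∎

### 7.3 The Number of Examples

The sample bound in Theorem 16(2) cannot be improved by more than a factor $2^{O(D)}$, even with unlimited time. Let $W\ge2$. Iterating the inequality $\coth^2u\le1+u^{-2}$ gives
$$F(1/L)^{-2}\le1+\sum_{j\ge0}W^{-2j}\le7/3.$$
Take $n=\lfloor L^2\rfloor$. The networks $F(z\cdot x/\sqrt n)$ realize every sign pattern on the $n$ basis vectors, with a common magnitude $c\ge1/2$. With labels $\pm c$ and predictions clipped to $[-c,c]$, the absolute loss is $2c$ times the error of a randomized classifier. Agnostic classification on $n$ shattered points requires $\Omega(n/\epsilon^2)$ examples for small $\epsilon$ and a small constant $\delta$ [AB99, Chapter 5]. So $\Omega(W^{2D}/\epsilon^2)$ examples are necessary.

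## 8 Conclusions and Future Work

For sigmoid networks of constant depth and norm, polynomial time is compatible with the optimal statistical rate, both for i.i.d. data and online. The weights and the depth affect the exponent of the running time, and additional data lowers this exponent in inverse proportion to the sample exponent.

The algorithm is improper, and its constants are far too large for practice. Our time lower bound holds only for statistical query algorithms, and its exponent differs from the upper bound by a factor $2^{O(D)}$. Closing this gap would clarify the case of growing depth. Our argument also relies on analytic activations. The corresponding tradeoff for ReLU networks remains open.
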